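# A short proof of adoption submodularity in conformity-aware competitive social networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adoption maximization; Conformity; Competitive influence; Submodularity; Coverage function

## Abstract

In the conformity-aware independent cascade (C-IC) model of Liu, Hu, Yu, Zhou, and Li, a user forwards every influence she receives and adopts one of them with probability proportional to how often she received it. Their main theorem states that, when the competitors' seeds are fixed, the expected adoption of an influence is a non-negative, monotone, and submodular function of its seed set. The original proof uses two auxiliary results and thirteen cases. This paper gives a short, self-contained proof that needs neither. We attach a random delay of less than one step to each message a user might receive, so that her choice becomes that of the earliest message. She then adopts an influence exactly when its seed set meets a random set that does not depend on that seed set. Adoption is therefore a weighted coverage function, which implies the theorem for any number of influences and arbitrarily overlapping seed sets.

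## 1. Introduction

Products and opinions spread through social networks, and they often compete for the same users. Since the work of Kempe et al. [1], approximation guarantees for choosing the initial users have mostly rested on submodularity. Liu et al. [2] introduced the C-IC model to describe competition among users who tend to follow the majority. They proved that the adoption of one influence is monotone and submodular when the other seed sets are fixed [2, Theorem 4.4]. This theorem supports their guarantees for single adoption maximization.

**Challenge.** In the ordinary independent cascade (IC) model, once the outcomes of the edges are fixed, a user is influenced exactly when some seed reaches her. Submodularity is then immediate. In the C-IC model, fixing the edges is not enough. A new seed may reach a user before the competitors, after them, or together with them. In the last event it changes a ratio of message counts by an amount that depends on the other seeds. The proof in [2] works through these possibilities separately.

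We fix the randomness of the user's choice in advance as well. Adopting in proportion to frequency is the same as picking one received message uniformly at random. This in turn is the same as picking the earliest message after small independent delays are added. Speed and frequency are thus merged into a single number, and a seed set wins a user exactly when one of its members would win her alone.

**Contributions.** This paper contributes the following.

- We prove Theorem 4.4 of [2] in full. The proof consists of one observation about breadth-first search and one symmetry argument, and it invokes no result from [2] or elsewhere in the influence literature.
- The same argument shows more: with the competitors' seeds fixed, adoption is a weighted coverage function. Monotonicity and submodularity are both read off from one formula for the marginal gain.

Section 2 discusses earlier work and the ideas we borrow. Section 3 recalls the model. Section 4 gives the construction and the theorem, and Section 5 concludes. The two proofs are in the Appendix.

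## 2. Related work

Kempe et al. [1] proved submodularity for the IC model by sampling all edge outcomes before the diffusion starts. Borgs et al. [3] expressed the influence spread through the probability that the seed set meets a random reverse reachable (RR) set. We use the first technique to obtain an identity of the second kind.

### 2.1. Competitive influence and random tie-breaking

Bharathi et al. [4] proved submodularity for a competitive cascade in which random transmission delays decide which influence arrives first. Carnes et al. [5] proved it for two models in which a user's choice is determined by her nearest seeds. Chen et al. [6] treat the competitive IC model with proportional tie-breaking. Lin and Lui [7] gave an algorithmic framework for a general class of competitive cascades, in which submodularity is an assumption.

The work closest to ours in technique is that of Lu et al. [8]. They resolve ties by drawing a random order of each node's in-neighbors in advance, use dummy in-neighbors to make seeds behave like other nodes, and extend RR sets to models with two items. Random delays, pre-sampled tie-breaking, and dummy seeds are thus all known ideas. In these competitive models, however, a user forwards only what she adopts, whereas a C-IC user forwards everything she receives. Our adaptation is to randomize over *(in-neighbor, influence) pairs*, and to do so *only on the last edge*. The example in Section 4.2 shows that choosing a random in-neighbor would give the wrong probabilities.

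### 2.2. Conformity-aware adoption

The only earlier proof for the C-IC model that we know of is that of Liu et al. [2]. It first shows by calculation that the local adoption probability is monotone and submodular (their Corollary 4.1). It extends this by induction to the addition of several neighbors (their Corollary 4.2). It then compares the distances to a user from the old seeds, the new seed, and the competing seeds, with seven cases for monotonicity and six for submodularity. We keep its starting point, distances in a sampled graph, and replace all three steps.

## 3. Preliminaries

An influence graph $G=(V,E,p)$ is a finite directed graph with edge probabilities $p:E\to(0,1]$. A function $f:2^V\to\mathbb R$ is *monotone* if every marginal gain $f(X\cup\{s\})-f(X)$ is non-negative. It is *submodular* if
$$f(X\cup\{s\})-f(X)\ \ge\ f(Y\cup\{s\})-f(Y)\qquad\text{whenever } X\subseteq Y\subseteq V,\ s\in V\setminus Y.$$
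A minimum over the empty set is $\infty$, and $\infty<\infty$ is false.

### 3.1. Conformity-aware independent cascade model

There are influences $I_1,\dots,I_r$ with seed sets $S_1,\dots,S_r\subseteq V$, which may overlap or be empty. In Step 0, each seed is activated and holds the influences for which it is a seed.

In Step $k+1$, each node $u$ activated in Step $k$ makes one attempt on each out-neighbor $v$ that was not activated in Steps $0,\dots,k$. The attempt succeeds independently with probability $p(u,v)$. On success, $u$ activates $v$ and sends it every influence that $u$ holds. Several nodes may activate $v$ in the same step, and $v$ holds all the influences they send. The process stops when a step activates no node.

### 3.2. Adoption probability

Let $N_A(v,I_j)$ be the set of in-neighbors that send $I_j$ to $v$. An activated non-seed $v$ adopts $I_i$ with probability
$$h(v,I_i)=\frac{|N_A(v,I_i)|}{\sum_{j=1}^r|N_A(v,I_j)|}.\tag{1}$$
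A seed adopts one of its influences uniformly at random [2, Section 6], and a node that is never activated adopts nothing. Adoption has no effect on what a node forwards.

Fix $i$ and the sets $S_j$ for $j\ne i$. The *adoption* $f(S_i)$ is the expected number of nodes that adopt $I_i$.

## 4. Adoption under the C-IC model

### 4.1. Received messages

To treat seeds and non-seeds alike, give each $s\in V$ a new in-neighbor $s'$, whose only edge is $(s',s)$ and has probability 1. Seed $S_j'=\{s':s\in S_j\}$ in place of $S_j$, and count adoptions only in $V$. This delays the diffusion by one step. A former seed receives each of its influences exactly once, so Eq. (1) reproduces its uniform choice. Hence $f$ is unchanged, and Eq. (1) now applies to every activated node of $V$.

Each edge is attempted at most once, so all outcomes can be drawn in advance. Let $g$ be the random graph that keeps each edge independently with its probability. An attempt succeeds exactly when its edge lies in $g$. Write $d(\cdot,\cdot)$ for directed distance in $g$, where the distance from a set is the minimum over its members.

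Fix $v\in V$. A *message* for $v$ is a pair $(u,j)$ with $(u,v)\in g$ and $1\le j\le r$. It is *received* if $u$ sends $I_j$ to $v$. By Eq. (1), $h(v,I_i)$ is the fraction of received messages whose label $j$ equals $i$. Define the *time* of a message by
$$t(u,j)=d(S_j',u)\in\{0,1,2,\dots\}\cup\{\infty\}.$$

**Lemma 4.1.** *Given $g$, a message for $v$ is received if and only if its time is finite and is the minimum time of all messages for $v$.*

### 4.2. Adoption as coverage

Give each message $(u,j)$ for $v$ an independent delay $\xi(u,j)$, uniform on $(0,1)$. For $s\in V$, let
$$\tau_j(s)=\min_{u:\,(u,v)\in g}\big(d(s',u)+\xi(u,j)\big).$$
These numbers do not depend on any seed set. Define the competitors' best time, and the set of nodes that beat it, by
$$\theta=\min_{j\ne i}\ \min_{s\in S_j}\tau_j(s),\qquad R_v=\{s\in V:\tau_i(s)<\theta\}.$$
The random set $R_v$ does not depend on $S_i$.

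**Theorem 4.2.** *For every influence graph, all fixed competing seed sets $S_j$ $(j\neq i)$, and every $S_i\subseteq V$, the adoption under the C-IC model satisfies*
$$f(S_i)=\sum_{v\in V}\Pr[S_i\cap R_v\ne\emptyset].\tag{2}$$
*In particular, $f$ is non-negative, monotone, and submodular.*

The last sentence is Theorem 4.4 of [2]. Eq. (2) says that $f$ is a weighted coverage function: each pair $(v,R)$ with $R\subseteq V$ has weight $\Pr[R_v=R]$ and is covered by the members of $R$.

**Example.** Take the edges $a\to x$, $a\to y$, $b\to x$, $c\to y$, $x\to v$, and $y\to v$, all with probability 1. Let $r=2$, $i=1$, and $S_2=\{b\}$. Write $\alpha,\beta,\gamma$ for the delays of the messages $(x,1),(y,1),(x,2)$ for $v$. Then
$$\theta=2+\gamma,\qquad \tau_1(a)=2+\min(\alpha,\beta),\qquad \tau_1(b)=2+\alpha,\qquad \tau_1(c)=2+\beta.$$
So $\{b\}$ and $\{c\}$ each meet $R_v$ with probability $1/2$, while $\{a\}$ and $\{b,c\}$ each meet it with probability $2/3$. These are the values given by Eq. (1). If $v$ instead copied the adoption of a random activating in-neighbor, the seed set $\{a\}$ would win it with probability $3/4$.

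## 5. Conclusion

The proportional adoption rule of the C-IC model is equivalent to a race among slightly delayed messages. With the competitors' seeds fixed, a seed set wins this race exactly when one of its members does. Adoption is therefore a coverage function, and it is monotone and submodular for the same reason as the influence spread in the IC model.

## Appendix

**Proof of Lemma 4.1.** Activation in $g$ is a breadth-first search from $S'=\bigcup_jS_j'$: a node $x$ activates $y$ exactly when $(x,y)\in g$ and $d(S',y)=d(S',x)+1<\infty$. The chains of activations starting in $S'$ are therefore the shortest paths from the set $S'$. Nodes forward everything they hold, so $I_j$ travels along exactly those chains that start in $S_j'$.

Thus $(u,j)$ is received if and only if some shortest path from $S'$ to $v$ starts in $S_j'$ and ends with the edge $(u,v)$. This is the condition $t(u,j)+1=d(S',v)<\infty$. Since $v\notin S'$, the distance $d(S',v)$ is one more than the minimum time of a message for $v$. □

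**Proof of Theorem 4.2.** Fix $v$ and condition on $g$. Call $t(u,j)+\xi(u,j)$ the *delayed time* of a message. Exchanging the minima over $u$ and $s$ shows that the least delayed time of a message with label $j$ is $\min_{s\in S_j}\tau_j(s)$.

Suppose that $v$ is activated. Finite times are integers and delays lie in $(0,1)$. By Lemma 4.1, the message with the least delayed time is therefore the received message with the least delay. It is almost surely unique, and by symmetry it is uniform among the received messages. So it has label $i$ with probability $h(v,I_i)$, which gives
$$\Pr[v\text{ adopts }I_i\mid g]=\Pr\Big[\min_{s\in S_i}\tau_i(s)<\theta\ \Big|\ g\Big]=\Pr[S_i\cap R_v\ne\emptyset\mid g].$$
If $v$ is not activated, all times are infinite and all three probabilities are 0. Averaging over $g$ and summing over $v$ proves Eq. (2), and hence $f\ge0$.

Since $R_v$ does not depend on $S_i$, Eq. (2) gives, for all $X\subseteq V$ and $s\in V$,
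$$f(X\cup\{s\})-f(X)=\sum_{v\in V}\Pr[\,s\in R_v\text{ and }X\cap R_v=\emptyset\,].$$
The right side is non-negative and does not increase when $X$ grows. Therefore $f$ is monotone and submodular. □
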